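# THE MULTI-TERMINAL VERTEX SEPARATOR PROBLEM: BLOCK INEQUALITIES AND COMPLETE DESCRIPTIONS ON CHORDAL GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V\cup T,E)$ be a graph whose terminals, the vertices of $T$, are pairwise at distance at least three. We study the convex hull of the subsets of $V$ that meet all paths between terminals. We introduce *block inequalities*, which include the path, star tree, clique star and terminal tree inequalities. When the underlying subgraph is induced and in reduced form, we characterize those that define facets. For subgraphs that need not be induced, this question is NP-complete. Our main result is that, if $G$ is strongly chordal, the block and trivial inequalities form a totally dual integral description of the polytope. If $G-T$ is chordal, we give a complete description by a larger class of inequalities and an extended formulation of polynomial size. A larger class is necessary, since facets on chordal graphs may require coefficients $|V|^{\Omega(|V|)}$.

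**Keywords:** Vertex separator problem, Node multiway cut, Facet, Total dual integrality, Chordal graph.

## 1 INTRODUCTION

Let $G=(V\cup T,E)$ be a simple graph in which the $k\ge2$ vertices of $T$ are *terminals*. A *separator* is a set $S\subseteq V$ that meets every path between two distinct terminals. Given weights on $V$, the multi-terminal vertex separator problem, or node multiway cut problem, asks for a separator of minimum weight. It is NP-hard already for $k=3$ [1].

In [1] Cornaz, Magnouche, Mahjoub and Martin studied the convex hull $P(G,T)$ of the separators. Their main theorems give conditions for the inequality of a path, and for that of a star tree, to define a facet. They also introduced clique star, terminal cycle and terminal tree inequalities, and continued the study of facets in [2]. In [3] Magnouche, Mahjoub and Martin gave totally dual integral (TDI) descriptions for two classes of graphs, star trees and clique stars, and a composition along 1-node cutsets. In [4] Jost and Naves determined when the path inequalities suffice, which is the case in interval graphs. In [5] Galby, Marx, Schepper, Sharma and Tale showed that a smallest separator of a chordal graph can be found in polynomial time by dynamic programming. For the edge version of the problem, tree inequalities go back to Chopra and Rao [6], and a min-max theorem on trees is due to Erdős and Székely [7].

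We pass from facet conditions for particular families to complete descriptions on large classes of graphs.

- Theorem 1 extends the path and star tree theorems of [1] to all reduced induced subgraphs whose blocks are cliques, in an arbitrary graph.
- Theorem 2, the main result, gives a TDI description of $P(G,T)$ for every strongly chordal graph and any number of terminals. These graphs can have arbitrarily high connectivity, so the result does not follow by composition along 1-node cutsets.
- Theorem 3 describes $P(G,T)$ whenever $G-T$ is chordal. It also accounts for every facet with chordal support in an arbitrary graph.
- Theorem 4 shows that Theorem 2 does not extend to chordal graphs.

To our knowledge, no complete description was known for strongly chordal or chordal graphs.

Section 2 concerns the complexity of recognizing facets. Section 3 presents two formulations, Section 4 contains the four theorems, and Section 5 deals with separation.

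We write $n=|V|$, $N(v)$ for the neighbourhood of $v$, and $a(X)=\sum_{v\in X}a_v$. For $t\in T$, let $V_t$ be the set of vertices of $V$ adjacent to no terminal other than $t$. A graph is *chordal* if it has no induced cycle of length at least four. It is *strongly chordal* if, in addition, every even cycle of length at least six has a chord whose ends are at odd distance on the cycle. Trees, block graphs, interval graphs and powers of trees are strongly chordal. We keep two hypotheses of [1]:

- No two terminals are adjacent.
- No two terminals have a common neighbour. Such a vertex lies in every separator and can be deleted.

Then $V$ and all the sets $V\setminus\{v\}$ are separators, so $P(G,T)$ is full dimensional. A separator is *tight* for an inequality if its incidence vector satisfies it with equality. A valid inequality $ax\ge\alpha$ with $a\ne0$ therefore defines a facet if and only if every equation $a'x=\alpha'$ satisfied by all tight separators is a multiple of $ax=\alpha$.

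## 2 COMPLEXITY ANALYSIS

Let $R$ be a subtree of $G$, not necessarily induced, whose $f$ leaves are exactly its terminals. The *terminal tree inequality* of [1] is $\sum_{v\in V(R)\setminus T}(d_R(v)-1)x_v\ge f-1$, where $d_R$ is the degree in $R$. The next result explains why Theorem 1 is restricted to induced subgraphs.

**Proposition 1:** Given $G$, $T$ and $R$, it is NP-complete to decide whether the terminal tree inequality of $R$ defines a facet of $P(G,T)$.

**Proof.** A list of $n$ affinely independent tight separators is a certificate. For hardness, take a 3-SAT formula with $m\ge2$ clauses, each on three distinct variables. After appending a clause, we may assume that the variables of the last clause occur nowhere else. Construct $R$ and $G$ as follows:

- take a root $v_r$ with children $q_1,\dots,q_m$;
- give $q_i$ a set $L_i$ of three children, one for each literal of clause $i$;
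- attach a new terminal to each vertex of $L=L_1\cup\dots\cup L_m$, which completes $R$;
- obtain $G$ by joining the vertices of $L$ that represent opposite literals.

The inequality is
$$(m-1)x_{v_r}+3\sum_i x_{q_i}+x(L)\ge 3m-1 .$$

($\Rightarrow$) Suppose it defines a facet. Then some tight separator $S$ contains $v_r$. For each $i$, the set $S$ contains $q_i$ or two vertices of $L_i$. By tightness, it omits exactly one vertex of each $L_i$. The omitted vertices are pairwise nonadjacent, so they give a satisfying assignment.

($\Leftarrow$) Suppose the formula is satisfiable. The following separators are tight:

- $L\setminus\{u\}$, for any $u\in L$;
- $\{q_i\}\cup(L\setminus(L_i\cup\{u\}))$, where $u\in L\setminus L_i$ has no neighbour in $L_i$ (the last clause ensures that $u$ exists);
- $\{v_r\}\cup(L\setminus L')$, where $L'$ consists of one true literal from each clause.

Let them all satisfy $a'x=\alpha'$. The first family shows that $a'$ equals a constant $\lambda$ on $L$ and that $\alpha'=(3m-1)\lambda$. The second gives $a'_{q_i}=3\lambda$, and the third gives $a'_{v_r}=(m-1)\lambda$. ■

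## 3 FORMULATIONS

### 3.1 Natural formulation

The polytope $P(G,T)$ is the convex hull of the integer vectors $x\in\mathbb R^V$ that satisfy $x(V(\Gamma)\setminus T)\ge1$ for every path $\Gamma$ between two terminals, and the *trivial inequalities*
$$0\le x_v\le1\qquad\forall v\in V.\tag{1}$$

### 3.2 Clique formulation

Let $\mathcal K$ be a family of cliques of $G[V]$. Let $Q(G,T,\mathcal K)$ be the projection onto $x$ of the nonnegative solutions $(x,y,z)$ of
$$x_v+\sum_{t\in T}z_{vt}=1\quad\forall v\in V,\qquad z_{vt}=0\quad\forall t\in T,\ v\in V\setminus V_t,\tag{2}$$
$$z_{vt}\le y_{Kt}\quad\forall t\in T,\ v\in K\in\mathcal K,\qquad\sum_{t\in T}y_{Kt}\le1\quad\forall K\in\mathcal K.\tag{3}$$
This strengthens the double indices formulation of [1], in the manner of the assignment relaxations for the edge version [8], [9].

**Proposition 2:** $P(G,T)\subseteq Q(G,T,\mathcal K)$.

**Proof.** Let $S$ be a separator. Each component $X$ of $G[V\setminus S]$ lies in some $V_t$. Choose such a $t$, and set $z_{vt}=1$ for $v\in X$ and $y_{Kt}=1$ for each $K$ that meets $X$. Set the other entries of $y$ and $z$ to zero. A clique meets at most one component, so (2) and (3) hold. ■

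## 4 POLYHEDRAL ANALYSIS

### 4.1 Block inequalities

A *block subgraph* is a connected subgraph $H$ of $G$, not necessarily induced, that contains at least two terminals and whose blocks are complete. Let $F$ be its set of terminals, $f=f(H)=|F|$, and $U=V(H)\setminus F$. Let $d_H(v)$ be the number of blocks of $H$ that contain $v$. Put $a^H_v=d_H(v)-1$ for $v\in U$, and $a^H_v=0$ on $V\setminus U$. The *block inequality* of $H$ is
$$\sum_{v\in U}(d_H(v)-1)\,x_v\ge f-1.\tag{4}$$

We call $H$ *reduced* if each $t\in F$ has exactly one neighbour $n_t$ in $H$, and $d_H(v)\ge2$ for all $v\in U$. The vertices $n_t$ are then distinct elements of $U$. The path, star tree, clique star and terminal tree inequalities are all of this form.

Let $B$ be the tree whose nodes are the vertices and the blocks of $H$, each block being joined to its vertices. For $Z\subseteq U$, the forest $B-Z$ has exactly $1+a^H(Z)$ components. Two vertices are connected in $B-Z$ if and only if they are connected in $H-Z$.

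**Proposition 3:** Inequality (4) is valid for $P(G,T)$. Moreover, there are reduced block subgraphs $H_1,\dots,H_p$ with $\sum_j a^{H_j}\le a^H$ and $\sum_j(f(H_j)-1)=f-1$.

**Proof.** If $S$ is a separator, then $B-(S\cap U)$ has at least $f$ components. This proves validity.

For the second statement we use induction on $|V(H)|$. A vertex of $U$ that lies in only one block can be deleted without increasing $a^H$. Suppose a terminal $t$ has several neighbours in $H$. For each block $K\ni t$, delete the edges inside $K\setminus\{t\}$. This does not change $a^H$, and the neighbours of $t$ now lie in distinct components of $H-t$. Add $t$ to each component that contains a terminal. The resulting block subgraphs are smaller than $H$ and satisfy the two required relations, so the induction hypothesis applies to them. ■

**Theorem 1:** Let $H$ be a reduced block subgraph that is induced in $G$. Inequality (4) defines a facet of $P(G,T)$ if and only if the following hold:

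- (i) No vertex of $U$ is adjacent to a terminal of $T\setminus F$.
- (ii) $d_H(n_t)=2$ for every $t\in F$.
- (iii) If $u\in V\setminus U$ is adjacent to a terminal of $T\setminus F$, then every block of $H$ has a vertex that is connected to $F$ in $H-N(u)$.

**Proof.** Write $a=a^H$. Call $Z\subseteq U$ *free* if every component of $B-Z$ contains a terminal. Every component of $B-Z$ contains a block. Hence subsets of free sets are free, and (iii) says that $N(u)\cap U$ is free. All leaves of $B$ are terminals, so every single vertex of $U$ is free.

If $S$ is a tight separator, then $B-(S\cap U)$ has $f$ components, none with two terminals. Thus $S\cap U$ is free, and every vertex of $U\setminus S$ is connected to $F$ in $G-S$.

($\Rightarrow$) Since $|U|\ge2$, inequality (4) is not a multiple of a trivial inequality.

- If $v\in U$ is adjacent to a terminal outside $F$, then every tight separator contains $v$. So (4) does not define a facet.
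- Suppose $d_H(n_t)\ge3$. Add $n_t$ and $t$ to each component of $H-n_t$ other than $\{t\}$. This gives at least two block subgraphs. Their inequalities have smaller supports than (4), and their sum is (4). So (4) does not define a facet.
- Let $u$ be as in (iii). If (4) defines a facet, some tight separator $S$ omits $u$. Then $N(u)\cap U\subseteq S$, and so $N(u)\cap U$ is free.

($\Leftarrow$) Let $Z$ be free. Obtain $F_Z$ from $F$ by removing one terminal from each component of $B-Z$, so that $|F_Z|=f-1-a(Z)$. Each $t\in F_Z$ is connected to another terminal in $H-Z$, so $n_t\notin Z$. Set
$$S(Z)=Z\cup\{n_t:t\in F_Z\}\cup(V\setminus U).$$
Since $H$ is induced and (i) holds, deleting $S(Z)$ isolates the terminals of $F_Z\cup(T\setminus F)$. The other terminals are separated by $Z$. So $S(Z)$ is a separator, and it is tight by (ii). For $Z=\emptyset$ we obtain the separators $S_t=\{n_s:s\in F\setminus\{t\}\}\cup(V\setminus U)$, for $t\in F$.

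Let all tight separators satisfy $a'x=\alpha'$. Comparing the sets $S_t$ shows that $a'_{n_t}$ is a constant $\lambda$. For $v\in U$, comparing $S(\{v\})$ with $S_t$ gives
$$a'_v+\lambda(f-1-a_v)=\lambda(f-1).$$
Hence $a'_v=\lambda a_v$.

Now let $u\in V\setminus U$. If $u\in V_t$ for some $t\in F$, then $S_t\setminus\{u\}$ still isolates every terminal other than $t$. Otherwise $u$ is adjacent to a terminal outside $F$, and $Z=N(u)\cap U$ is free by (iii). That terminal is then the only neighbour of $u$ outside $S(Z)$, so $S(Z)\setminus\{u\}$ is a separator. In both cases $a'_u=0$. Therefore $a'=\lambda a$ and $\alpha'=\lambda(f-1)$. ■

For a path, (iii) says that $u$ has at most one neighbour in $U$, and we recover Theorem 1 of [1]. For a star tree with $f\ge3$ and root $v_r$, condition (ii) says that $v_r$ is not adjacent to a terminal of $F$. Condition (iii) says that $N(u)\cap U$ either equals $\{v_r\}$, or avoids $v_r$, meets each branch at most once and misses some branch. These two conditions are necessary, although they are absent from Theorem 2 as printed in [1]. Facet conditions for particular families are studied further in [2], and we claim no novelty for the special cases treated there.

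### 4.2 Strongly chordal graphs

Let $(e_v)_{v\in W}$ be a finite family of subsets of a finite set $\Omega$ of *points*. We call the family *nested* if every nonempty $\Omega'\subseteq\Omega$ has a point $p$ such that the sets $e_v\cap\Omega'$ containing $p$ form a chain under inclusion. We use the following known fact.

> If $G$ is strongly chordal, $\Omega$ is its set of maximal cliques, and $e_v$ is the set of maximal cliques containing $v$, then $(e_v)_{v\in V\cup T}$ is nested.

Indeed, the clique matrix of $G$ is totally balanced [10], and totally balanced matrices have this elimination property [11]. The greedy algorithm of [11] eliminates points in the same order as we do below.

Give each $v\in W$ a *capacity* $c_v\in\mathbb Z_+$ and a *demand* $r_v\in\mathbb Z_+$, with $r_v=0$ if $e_v=\emptyset$. A *labelled tree* is a tree on a nonempty subset of $\Omega$ in which each edge $pq$ carries a label $v$ with $p,q\in e_v$. A family $\mathcal F$ of labelled trees, with repetitions allowed, is *feasible* if for every $v\in W$:

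- at most $c_v$ edges in total have label $v$;
- at least $r_v$ trees of $\mathcal F$ meet $e_v$.

A partition $\Pi$ of $\Omega$ *splits* $v$ if $e_v$ meets at least two parts. For $X\subseteq\Omega$, let $r[X]$ be the largest $r_v$ with $e_v\subseteq X$, or $0$ if there is none. Define
$$\operatorname{val}(\Pi)=\sum_{X\in\Pi}r[X]-\sum_{v\text{ split by }\Pi}c_v .$$

**Proposition 4:** If $(e_v)$ is nested, there are a feasible family $\mathcal F$ and a partition $\Pi$ with $|\mathcal F|\le\operatorname{val}(\Pi)$.

**Proof.** We use induction on $|\Omega|$, the case $\Omega=\emptyset$ being trivial. Choose a point $p$ such that the sets containing it form a chain, and index them as $e_1\subseteq\dots\subseteq e_m$. Let $e_1,\dots,e_s$ be those equal to $\{p\}$, and let $\mu=\max\{0,r_1,\dots,r_s\}$. Put $\varphi_s=0$ and, for $s<j\le m$,
$$\rho_j=\max\{r_1,\dots,r_j\},\qquad\varphi_j=\min\{\mu,\ c_{s+1}+\dots+c_j\}.$$

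Define an instance on $\Omega\setminus\{p\}$ by $e'_v=e_v\setminus\{p\}$, by $r'_j=0$ for $j\le s$, and by
$$c'_j=c_j-(\varphi_j-\varphi_{j-1}),\qquad r'_j=\rho_j-\mu+\varphi_j\qquad(s<j\le m).$$
All other data are unchanged. The new data are nonnegative, and $r'_{s+1}\le\dots\le r'_m$. The induction hypothesis gives $\mathcal F'$ and $\Pi'$ with $|\mathcal F'|\le\operatorname{val}'(\Pi')$. We increase the left side by exactly $\mu-\varphi_m$, and the right side by at least as much.

*The trees.* List the trees of $\mathcal F'$ as $\tau_1,\tau_2,\dots$, starting with those that meet $e'_{s+1}$, then the remaining ones that meet $e'_{s+2}$, and so on. For $j>s$, the tree $\tau_i$ then meets $e'_j$ whenever $i\le r'_j$.

For $\theta=1,\dots,\varphi_m$, let $j(\theta)$ be the index $j$ with $\varphi_{j-1}<\theta\le\varphi_j$, and put
$$\pi(\theta)=\rho_{j(\theta)}-\mu+\theta .$$
The map $\pi$ is strictly increasing, and $1\le\pi(\theta)\le r'_{j(\theta)}$. So we can attach $p$ as a leaf to $\tau_{\pi(\theta)}$ by an edge with label $j(\theta)$. Do this for every $\theta$, and add $\mu-\varphi_m$ copies of the one-point tree $\{p\}$. Let $\mathcal F$ be the resulting family.

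Label $j>s$ is used $\varphi_j-\varphi_{j-1}$ more times, so the capacities are respected. Exactly $\mu$ trees contain $p$, which meets the demands $r_1,\dots,r_s$. For $j>s$, the set $e_j$ is met by:

- the trees $\tau_1,\dots,\tau_{r'_j}$;
- the trees $\tau_{\pi(\theta)}$ with $\varphi_j<\theta\le\varphi_m$, which differ from the previous ones because $j(\theta)>j$ gives $\pi(\theta)>\rho_j-\mu+\varphi_j=r'_j$;
- the $\mu-\varphi_m$ new one-point trees.

These are $r'_j+\mu-\varphi_j=\rho_j\ge r_j$ trees. Thus $\mathcal F$ is feasible, and $|\mathcal F|=|\mathcal F'|+\mu-\varphi_m$.

*The partition.* Since the sets form a chain, there is $h\in\{s,\dots,m\}$ such that $\Pi'$ splits exactly the indices $h+1,\dots,m$ among $1,\dots,m$. If $h>s$, let $X_0$ be the part that contains $e'_h$. Then $r'[X_0]=\max\{r[X_0],r'_h\}$. Every other part $X$ of $\Pi'$, and every part if $h=s$, satisfies $r'[X]=r[X]$.

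*Case 1: either $h=s$, or $h>s$, $r'_h\le r[X_0]$ and $\varphi_h<\mu$.* Let $\Pi=\Pi'\cup\{\{p\}\}$. The old parts keep their contributions, and the new part contributes $\mu$. The indices $s+1,\dots,m$ are now all split. For $s<j\le h$ we have $c'_j=0$, because $\varphi_h<\mu$. Hence the total capacity of the split indices increases by $\sum_{j>s}(c_j-c'_j)=\varphi_m$. Thus $\operatorname{val}(\Pi)=\operatorname{val}'(\Pi')+\mu-\varphi_m$.

*Case 2: $h>s$, and $r'_h>r[X_0]$ or $\varphi_h=\mu$.* Obtain $\Pi$ by adding $p$ to $X_0$. The same indices are split, and their total capacity increases by $\varphi_m-\varphi_h$. Since $\rho_h=r'_h+\mu-\varphi_h$, either alternative gives
$$r[X_0\cup\{p\}]=\max\{r[X_0],\rho_h\}=r'[X_0]+\mu-\varphi_h .$$
Again $\operatorname{val}(\Pi)=\operatorname{val}'(\Pi')+\mu-\varphi_m$. ■

**Theorem 2:** Let $G$ be strongly chordal. For every $w\in\mathbb Z_+^V$,
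$$\min\{w(S):S\text{ is a separator}\}=\max\sum_i(f(H_i)-1),$$
where the maximum is over all families of reduced block subgraphs $H_i$, with repetitions allowed, such that $\sum_i a^{H_i}\le w$. Inequalities (1), together with inequalities (4) for reduced $H$, form a TDI system that describes $P(G,T)$.

**Proof.** The minimum is at least the maximum because (4) is valid. For the converse, let $\Omega$ be the set of maximal cliques of $G$, with the nested family $(e_v)_{v\in V\cup T}$ above. Put $L=w(V)+1$ and
$$c_v=w_v,\quad r_v=0\quad(v\in V),\qquad c_t=0,\quad r_t=L\quad(t\in T).$$
Take $\mathcal F$ and $\Pi$ from Proposition 4.

The sets $e_t$, $t\in T$, are pairwise disjoint. So the trees of $\mathcal F$ have at least $kL$ nodes in total. They have at most $w(V)$ edges, and therefore
$$\operatorname{val}(\Pi)\ge|\mathcal F|\ge kL-w(V)>(k-1)L .$$
It follows that the sets $e_t$ are contained in $k$ distinct parts of $\Pi$.

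Let $S\subseteq V$ be the set of split vertices. If $u,v\notin S$ are adjacent, then $e_u\cap e_v\ne\emptyset$, so $e_u$ and $e_v$ lie in the same part. Hence $S$ is a separator, and $\operatorname{val}(\Pi)=kL-w(S)$. Let $f_\tau$ be the number of terminals $t$ such that the tree $\tau$ meets $e_t$. Then
$$\sum_{\tau\in\mathcal F}(f_\tau-1)\ge kL-|\mathcal F|\ge w(S).\tag{5}$$

Discard the trees with $f_\tau\le1$, which preserves (5). We turn each remaining tree $\tau$ into a block subgraph. Treat its labels one at a time. If $v$ labels $m_v\ge1$ edges, delete these edges. Each of the $m_v+1$ resulting components contains a point of $e_v$. Add a node $v$, and join it to one such point in each component. The graph is again a tree. After all labels are treated, attach each of the $f_\tau$ terminals $t$ as a leaf to a point of $e_t$ in $\tau$.

We now have a tree in which every edge joins a vertex of $G$ to a clique containing it. Define $H_\tau$ on the vertices of $G$ that occur in this tree, two of them being adjacent if they are joined to the same point. Then $H_\tau$ is a connected subgraph of $G$, and its blocks are the neighbourhoods of the points of degree at least two. It is thus a block subgraph with $f_\tau$ terminals, and $a^{H_\tau}_v\le m_v$. The capacities give $\sum_\tau a^{H_\tau}\le w$. By Proposition 3 we may replace these subgraphs by reduced ones, and (5) proves the equality.

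Finally, let $w\in\mathbb Z^V$ be arbitrary. Let $V^-=\{v:w_v<0\}$, and let $w^+$ be the positive part of $w$. Take an optimal separator $S$ and an optimal family for $w^+$. Then $S\cup V^-$ is a separator of weight $w^+(S)+w(V^-)$. An integer dual solution of the same value is given by the multiplicities in the family, the multipliers $-w_v$ on $-x_v\ge-1$ for $v\in V^-$, and the slacks as multipliers on $x\ge0$. So the system is TDI, and every integer objective is minimized over it by a separator. Hence it describes $P(G,T)$. ■

**Corollary 1:** If $G$ is a connected graph whose blocks are complete, the nontrivial facets of $P(G,T)$ are exactly those given by Theorem 1.

**Proof.** By Theorem 2, a nontrivial facet comes from a reduced block subgraph $H$. The graph $G[V(H)]$ is also a block subgraph, and its coefficients are at most those of $H$. An additional edge would lower the coefficients of the inner vertices of the shortest path of $H$ between its ends. Inequality (4) would then be dominated. So $H$ is induced. ■

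### 4.3 Clique cover inequalities

Let $\mathcal K$ be a family of cliques of $G[V]$. For $X\subseteq V$, let $\mathcal K(X)$ be the set of members of $\mathcal K$ that meet $X$. We say that $b\in\mathbb R_+^{\mathcal K}$ *covers* $a\in\mathbb R_+^V$ if
$$a(X)\le b(\mathcal K(X))\qquad\forall t\in T,\ X\subseteq V_t .$$
The corresponding *clique cover inequality* is
$$\sum_{v\in V}a_vx_v\ge a(V)-b(\mathcal K).\tag{6}$$
By the max-flow min-cut theorem, $b$ covers $a$ if and only if, for each $t\in T$, there are numbers $g^t_{vK}\ge0$, indexed by $K\in\mathcal K$ and $v\in K\cap V_t$, such that
$$\sum_K g^t_{vK}=a_v\quad\forall v\in V_t,\qquad\sum_v g^t_{vK}\le b_K\quad\forall K\in\mathcal K.\tag{7}$$

**Proposition 5:** Inequalities (6) are valid for $Q(G,T,\mathcal K)$. They include the inequality of every reduced block subgraph whose blocks without terminals are contained in members of $\mathcal K$.

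**Proof.** By (2), (7) and (3),
$$\sum_v a_v(1-x_v)=\sum_t\sum_{v,K}g^t_{vK}z_{vt}\le\sum_t\sum_K b_Ky_{Kt}\le b(\mathcal K).$$

Now let $H$ be as stated and $a=a^H$. Assign each block without a terminal to a member of $\mathcal K$ that contains it, and let $b_K$ count the blocks assigned to $K$. The graph $H$ has $a(U)+1$ blocks, of which $f$ contain a terminal. So $a(V)-b(\mathcal K)=f-1$.

Let $\emptyset\ne X\subseteq U\cap V_t$. The vertices of $X$ and the blocks meeting $X$ span a subforest of $B$ with $a(X)+|X|$ edges. Hence at least $a(X)+1$ blocks meet $X$. Among them, only $\{t,n_t\}$ can contain a terminal. Thus $b$ covers $a$. ■

The next proof applies Frank's greedy method [12] to connected sets. The idea of packing connected sets of a chordal graph through their subtrees is that of Cameron and Hell [13].

**Theorem 3:** Let $G[V]$ be chordal, and let $\mathcal K$ be its family of maximal cliques. Then $P(G,T)=Q(G,T,\mathcal K)$, and this polytope is described by (1) and (6). Conversely, to every graph on $V$ that is not chordal one can attach terminals so that (1) and (6) do not describe $P(G,T)$, even when $\mathcal K$ contains all cliques.

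**Proof.** Let $w\in\mathbb Z_+^V$. We construct an integer vector $b$ that covers $w$ and a separator $S$ such that
$$w(S)=w(V)-b(\mathcal K).\tag{8}$$
Negative weights are then handled as in Theorem 2, which shows that (1) and (6) describe $P(G,T)$. The equality with $Q(G,T,\mathcal K)$ follows from Propositions 2 and 5.

By [14] there is a tree on $\mathcal K$ in which the cliques containing any given vertex form a subtree. Root this tree. Let $\mathcal X$ be the family of nonempty connected sets that are contained in some $V_t$. For $X\in\mathcal X$, the set $\mathcal K(X)$ is a subtree. We call its highest node the *top* of $X$.

Visit the cliques with children before parents. At $K$, let $b_K$ be the least nonnegative integer such that $w(X)\le b(\mathcal K(X))$ for all $X\in\mathcal X$ with top $K$. The components of any subset of $V_t$ meet disjoint families of cliques, so $b$ covers $w$.

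Next visit the cliques with parents before children. If $b_K>0$ and $K$ meets no set selected so far, select a set $X\in\mathcal X$ with top $K$ and $w(X)=b(\mathcal K(X))$. One exists by the choice of $b_K$. If $\mathcal K(X)$ met the subtree of an earlier selected set, that subtree would have its top above $K$. It would then contain $K$, a contradiction.

So the selected subtrees are disjoint, and they contain every $K$ with $b_K>0$. The selected sets therefore have total weight $b(\mathcal K)$. They are disjoint, no edge joins two of them, and each is adjacent to at most one terminal. The complement $S$ of their union in $V$ is a separator that satisfies (8).

For the converse, let $C$ be an induced cycle of length at least four. Attach a new terminal to every vertex of $C$, except for one vertex $v_0$ if $|C|$ is even. The number $f$ of terminals is odd. Every separator satisfies the terminal cycle inequality $x(C)\ge(f+1)/2$. Indeed, it contains either a vertex cover of a cycle on the $f$ vertices with terminals, or $v_0$ and a vertex cover of a path on these vertices.

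Set $x_v=z_{vt}=1/2$ whenever $v$ is adjacent to the terminal $t$. If $v_0$ exists, set $x_{v_0}=0$, and $z_{v_0t}=1/2$ for the terminals $t$ of its two neighbours on $C$. Set $x=1$ outside $C$, all other entries of $z$ to zero, and $y_{Kt}=\max_{v\in K}z_{vt}$. A clique meets $C$ in at most an edge, so (2) and (3) hold. Hence $x$ satisfies (1) and (6), while $x(C)=f/2$. ■

**Corollary 2:** Let $G$ be arbitrary, and let $ax\ge\alpha$ define a nontrivial facet of $P(G,T)$. If the support $U$ of $a$ induces a chordal graph, then $ax\ge\alpha$ is a clique cover inequality for the maximal cliques of $G[U]$.

**Proof.** If $a_v<0$, every tight separator contains $v$, and the facet is trivial. So $a\ge0$, and by scaling we may take $a$ integer. Then $\alpha$ is the minimum $a$-weight of a separator of $G[U\cup T]$. Apply (8) to this graph. ■

### 4.4 Facets with large coefficients

Let $A$ be an $m\times p$ matrix with entries $0,1$ and linearly independent columns. Suppose that $A\gamma=\mathbf 1$ for a vector $\gamma>0$, and put $\sigma=\sum_j\gamma_j$. Construct a graph $G_A$ as follows:

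- take a clique $C=\{q_0,\dots,q_m\}$ and a stable set $I=\{u_0,\dots,u_m,s_1,\dots,s_p\}$;
- join $q_i$ to $u_i$ for all $i\ge0$, and join $q_0$ to every $s_j$;
- for $i\ge1$, join $q_i$ to $s_j$ if $A_{ij}=1$;
- attach a new terminal to each vertex of $I$.

This graph is chordal. The construction is modelled on the set covering instances used for Steiner tree relaxations, such as Skutella's example in [15].

**Theorem 4:** The following inequality defines a facet of $P(G_A,T)$:
$$\sigma x_{q_0}+\sum_{i=1}^m x_{q_i}+\sum_{i=0}^m x_{u_i}+\sum_{j=1}^p\gamma_jx_{s_j}\ge m+\sigma.\tag{9}$$

**Proof.** Write (9) as $ax\ge a(C)$. All coefficients on $I$ are at most $1$. For $\emptyset\ne D\subseteq C$, let $I(D)$ be the set of neighbours of $D$ in $I$. If $q_0\in D$, then $a(I(D))=|D|+\sigma=a(D)+1$. Otherwise $a(I(D))\ge|D|+1=a(D)+1$.

A separator $S$ that contains $C$ satisfies (9). If $D=C\setminus S$ is nonempty, then $S$ omits at most one vertex of $I(D)$. Hence $a(S)\ge a(C)-a(D)+a(I(D))-1\ge a(C)$. So (9) is valid.

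For $u\in I(D)$, the set $S(D,u)=(C\setminus D)\cup(I(D)\setminus\{u\})$ is a separator. The following separators are tight, for $1\le i\le m$:
$$C,\quad S(\{q_0\},u_0),\quad S(\{q_i\},u_i),\quad S(\{q_0,q_i\},u_0),\quad S(\{q_0,q_i\},u_i).$$
Let them all satisfy $a'x=\alpha'$, and put $\gamma'_j=a'_{s_j}$. Comparing the last four with $C$ gives, in turn,
$$a'_{q_0}=\sum_j\gamma'_j,\qquad a'_{q_i}=(A\gamma')_i,\qquad a'_{q_i}=a'_{u_i},\qquad a'_{q_i}=a'_{u_0}.$$
With $\lambda=a'_{u_0}$ we get $A\gamma'=\lambda\mathbf 1$, and hence $\gamma'=\lambda\gamma$. Therefore $a'=\lambda a$ and $\alpha'=\lambda a(C)$. ■

For example, let $A$ be the incidence matrix of a triangle, so that every $\gamma_j=1/2$. In coprime integers, (9) has right-hand side $9$, while $k=7$. It is therefore not a block inequality, and Theorem 2 fails for this chordal graph.

**Corollary 3:** There are chordal graphs with $n\le3m+2$ for which a facet of $P(G,T)$, written in coprime integers, has a coefficient at least $m^{(1/2-o(1))m}$ as $m\to\infty$.

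**Proof.** Alon and Vũ [16] proved that there is a regular multi-hypergraph on $m$ vertices, of degree $\Delta=m^{(1/2+o(1))m}$, with no proper nonempty regular sub-multi-hypergraph.

Its multiplicity vector lies in the cone of nonnegative weightings of the nonempty subsets for which all degrees are equal. By Carathéodory's theorem, it equals $\sum_i\lambda_ig_i$ with at most $2^m$ terms, where $\lambda_i\ge0$ and each $g_i$ is a coprime integer generator of an extreme ray. If $\lambda_i>1$, then $g_i$ is a proper regular sub-multi-hypergraph. So all $\lambda_i\le1$, and some $g_i$ has degree $d\ge2^{-m}\Delta$.

By extremality, the sets in the support of $g_i$ have linearly independent incidence vectors. Take them as the columns of $A$, with $\gamma=g_i/d$. Then $p\le m$. Multiplying (9) by $d$ gives coprime integer coefficients, one of which is $d$. ■

## 5 SEPARATION ALGORITHM

In [1] the star tree and terminal tree inequalities are separated heuristically. The larger class (6) can be separated exactly.

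**Proposition 6:** For any graph $G$ and any explicitly given family $\mathcal K$, inequalities (6) can be separated in polynomial time.

**Proof.** Given $x^*\in[0,1]^V$, maximize $\sum_v a_v(1-x^*_v)-b(\mathcal K)$ over $a,b,g\ge0$, subject to (7) and $b(\mathcal K)\le1$. This linear program has polynomial size. Each vertex lies in some $V_t$, so $a_v\le b(\mathcal K)$ and the program is bounded. By scaling, its optimum is positive if and only if $x^*$ violates an inequality (6). In that case an optimal solution gives one. ■

Take for $\mathcal K$ the edges of $G[V]$. By Proposition 5, in any graph we then find a violated valid inequality whenever $x^*$ violates a path, star tree or terminal tree inequality. The inequality found need not belong to these three families.

If $G[V]$ is chordal, it has at most $n$ maximal cliques. In that case, by Theorem 3, the same procedure separates over the whole of $P(G,T)$, and (2)–(3) is an exact extended formulation of polynomial size.
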